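# Overfitting and self-termination of the row–column estimators of a two-dimensional chirp signal model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grover, Kundu and Mitra fit a two-dimensional (2-D) chirp by two separate searches, one pooling the columns of the data matrix and one pooling its rows, and they remove multiple components one at a time. We ask what this algorithm does after it has run out of components. Although both searches use all the data, the first superfluous amplitude estimate has the normal limit it would have if its frequencies were fixed in advance. Every later step returns to the same frequencies and fits a negligible amplitude. Consequently, stopping at the first repeated frequency estimates the number of components consistently, with no penalty and no estimate of the noise variance. The results hold for almost all frequency rates and for i.i.d. errors with finite fourth moment. For weak signals on an $M\times M$ array, the rule counts the components whose energy exceeds the sharp threshold $\sigma^2\sqrt{24M\log M}$.

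## 1. Introduction

We observe an $M\times N$ matrix $Y$ with entries
$$
y(m,n)=\sum_{k=1}^{p}\big\{A_k\cos(\alpha_km+\beta_km^2+\gamma_kn+\delta_kn^2)+B_k\sin(\alpha_km+\beta_km^2+\gamma_kn+\delta_kn^2)\big\}+X(m,n).\tag{1}
$$
Each term of the sum is a 2-D chirp with amplitudes $A_k,B_k$, frequencies $\alpha_k,\gamma_k$ and frequency rates $\beta_k,\delta_k$. The errors $X(m,n)$ are independent and identically distributed (i.i.d.). Such models describe textures and radar images, and the number $p$ is seldom known.

A least squares fit of one component needs a four-dimensional search, as does the periodogram method of [6]. Grover, Kundu and Mitra [7] replaced this by two searches in two dimensions. We call their estimators the *row–column estimators*. They handle several components sequentially, as Lahiri et al. [10] did in one dimension. Shukla et al. [15] gave a related reduction for a phase containing a product term. Theorem 7 of [7] states that amplitudes fitted after step $p$ tend to zero, and the authors suggest using this to estimate $p$. They give no rate, limit law or stopping rule, and we know of none in later work on this algorithm.

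Experience with least squares predicts what should happen. For 2-D sinusoids, Kliger and Francos [8] showed that superfluous components settle on the successive highest peaks of the noise periodogram. Order selection therefore uses a logarithmic penalty; see [8] and Quinn [14]. More generally, a search over parameters that are unidentified under the null hypothesis usually destroys the chi-square limit of a test statistic; see Davies [4].

We show that the row–column algorithm behaves differently. Our contributions are the following.

1. **The searches cause no selection effect.** The statistic $MN(\hat A_{p+1}^2+\hat B_{p+1}^2)/(2\sigma^2)$ converges to $\chi^2_2$. For least squares it diverges, even in pure Gaussian noise.
2. **The algorithm terminates by itself.** From step $p+2$ onwards it repeats the frequencies of step $p+1$. This gives a consistent estimator of $p$ without a penalty.
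3. **Both facts extend to weak signals.** We find the energy at which each search starts to see a component, including its constant. Components below both thresholds are treated as noise.

Section 2 collects the tools we quote. Section 3 treats the fit of one component and Section 4 the sequential algorithm. Section 5 estimates the number of components, and Section 6 concludes. The proofs are in the appendices and do not use the asymptotic results of [7].

## 2. Preliminary Results

### 2.1 Quadratic exponential sums

For $\omega=(\omega_1,\omega_2)\in\mathbb R^2$, put
$$
\phi_\omega(m)=\omega_1m+\omega_2m^2,\qquad S_M(\omega)=\frac1M\sum_{m=1}^Me^{i\phi_\omega(m)},\qquad |\omega|_*=\max(M|\omega_1|,M^2|\omega_2|).
$$
A *cell* is a ball of radius one for $|\cdot|_*$. It is the resolution unit of a chirp search, and a fixed rectangle contains of order $M^3$ cells.

**Theorem P1** (Weyl's inequality; [16, Lemma 2.4]). *If $r,s$ are coprime and $|\omega_2/2\pi-r/s|\le s^{-2}$, then for every $\epsilon>0$ and $\ell\ge1$,*
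$$\Big|\sum_{m\le \ell}e^{i\phi_\omega(m)}\Big|\le C_\epsilon \ell^\epsilon(\ell^2/s+\ell+s)^{1/2}.$$

**Theorem P2** (inverse form; see [5, Proposition 4.3]). *For every $\epsilon>0$ there is a $K$ such that $|S_M(\omega)|\ge\epsilon$ implies $|\omega-\omega^0|_*\le K$ for some $\omega^0\in(2\pi/s)\mathbb Z^2$ with $1\le s\le K$.*

In particular, for $j\in\{1,2,4\}$, the points $\xi$ of a fixed rectangle with $|S_M(j\xi-\omega)|\ge\epsilon$ are covered by $O_\epsilon(1)$ cells, uniformly in $\omega$.

### 2.2 Probability inequalities

We use three standard facts [1, 2].

- *Bernstein's inequality.* A sum of independent centred variables bounded by $K$, with total variance $v$, exceeds $\sqrt{2vx}+Kx$ in modulus with probability at most $2e^{-x}$.
- *Gaussian concentration.* The maximum of a centred Gaussian vector with unit variances differs from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.
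- *The Sudakov–Fernique inequality.* If every increment of one centred Gaussian vector has at least the variance of the corresponding increment of another, then its expected maximum is at least as large.

## 3. One-Component 2-D Chirp Model

### 3.1 Methodology

Write $\xi=(\alpha,\beta)$ and $\eta=(\gamma,\delta)$. Both range over
$$\Theta=[0,\pi]\times[\underline\beta,\ \pi/2-\underline\beta],$$
where $0<\underline\beta<\pi/4$ is fixed. Some restriction of the square $(0,\pi)^2$ is necessary, because $(\alpha,\beta)$ and $(\pi-\alpha,\pi-\beta)$ give the same criterion below.

Let $P(\xi)$ be the orthogonal projection of $\mathbb R^M$ onto the span of $(\cos\phi_\xi(m))_m$ and $(\sin\phi_\xi(m))_m$. Define $Q(\eta)$ on $\mathbb R^N$ in the same way. With $\|\cdot\|$ the Frobenius norm, the estimators of [7] are
$$
\hat\xi=\arg\max_{\xi\in\Theta}\|P(\xi)Y\|^2,\qquad \hat\eta=\arg\max_{\eta\in\Theta}\|YQ(\eta)\|^2.\tag{2}
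$$
Ties may be broken in any measurable way. The amplitude estimates $\hat A,\hat B$ are the coefficients in the least squares regression of $Y$ on the cosine and sine of $\phi_{\hat\xi}(m)+\phi_{\hat\eta}(n)$.

We state the assumptions for general $p\ge0$.

**Assumption 1.** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment. Limits are taken as $M\to\infty$, with $N/M$ bounded away from zero and infinity.

**Assumption 2.** The number $p$ and the points $\xi_k,\eta_k\in\Theta$ are fixed. The amplitudes are bounded and may depend on $M$. There is a $c>0$ such that $|x/2\pi-r/s|\ge cs^{-11/5}$ for all integers $r$ and $s\ge1$, whenever $x$ is one of
$$\beta_j+\beta_k,\quad \delta_j+\delta_k\quad(\text{all }j,k),\qquad \beta_j-\beta_k,\quad \delta_j-\delta_k\quad(j\ne k).$$

By the Borel–Cantelli lemma, the last condition holds for almost all frequency rates. Define the energies and two thresholds by
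$$
E_k=\tfrac12MN(A_k^2+B_k^2),\qquad \tau_1=\sigma^2\sqrt{24N\log M},\qquad \tau_2=\sigma^2\sqrt{24M\log N}.
$$

### 3.2 Consistency

**Theorem 1.** *Let $p=1$, let Assumptions 1 and 2 hold, and fix $\epsilon>0$.*

*(a) If $E_1\ge(1+\epsilon)\tau_1$, then $|\hat\xi-\xi_1|_*\to0$ in probability.*

*(b) If $E_1\le(1-\epsilon)\tau_1$, then $|\hat\xi-\xi_1|_*\to\infty$ in probability.*

*The same holds for $\hat\eta$, with $\tau_2$ in place of $\tau_1$.*

**Proof.** See Appendix B. ∎

### 3.3 Asymptotic distribution

**Theorem 2.** *Let Assumptions 1 and 2 hold. If $p=0$, or if $p=1$ and $E_1\le(1-\epsilon)\min(\tau_1,\tau_2)$, then*
$$\sqrt{MN}\,(\hat A,\hat B)\xrightarrow{d}\mathcal N_2(0,2\sigma^2I).$$

**Proof.** This is a special case of Theorem 4. ∎

The reason is easiest to see in pure Gaussian noise. The searches (2) use only $XX^\top$ and $X^\top X$. Attaching independent random signs to the terms of the singular value decomposition of $X$ changes neither of these matrices, nor the law of $X$. The fitted amplitude is thus a sum of $\min(M,N)$ terms whose signs the searches have not seen.

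This is a two-sided relative of the tests of Läuter, Glimm and Kropf [11], where the weights on one side are chosen from a Gram matrix and the contrast on the other side is fixed. The symmetry is lost for non-Gaussian errors, or once fitted components have been subtracted, so our proof takes another route.

## 4. Multiple-Component 2-D Chirp Model

### 4.1 The sequential algorithm

Start with $Y_0=Y$. For $k=1,2,\dots$, the algorithm of [7] proceeds as follows.

**Step 1:** Apply (2) to $Y_{k-1}$ to obtain $\hat\xi_k$ and $\hat\eta_k$.

**Step 2:** Regress $Y_{k-1}$ on the corresponding cosine and sine to obtain $\hat A_k,\hat B_k$.

**Step 3:** Let $Y_k$ be the residual matrix of this regression.

We let it run past the true number of components.

**Assumption 3.** For some fixed $\epsilon\in(0,1)$ and $q\in\{0,\dots,p\}$:

- $E_k\ge(1+\epsilon)\max(\tau_1,\tau_2)$ for $k\le q$;
- $E_k\le(1-\epsilon)\min(\tau_1,\tau_2)$ for $k>q$;
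- $E_{k+1}\le(1-\epsilon)E_k$ for $1\le k<q$.

Thus $q$ is the number of visible components. In the setting of [7], where the values $A_k^2+B_k^2$ are fixed, positive and strictly decreasing, Assumption 3 holds with $q=p$.

### 4.2 Consistency

**Theorem 3.** *Under Assumptions 1–3, for each $k\le q$, the quantities*
$$|\hat\xi_k-\xi_k|_*,\qquad |\hat\eta_k-\eta_k|_*,\qquad \frac{(\hat A_k-A_k)^2+(\hat B_k-B_k)^2}{A_k^2+B_k^2}$$
*tend to zero in probability.*

**Proof.** See Appendix B. ∎

### 4.3 Asymptotic distribution

The next two theorems are our main results.

**Theorem 4.** *Under Assumptions 1–3,*
$$\sqrt{MN}\,(\hat A_{q+1},\hat B_{q+1})\xrightarrow{d}\mathcal N_2(0,2\sigma^2I).$$
*Moreover, $|\hat\xi_{q+1}-\xi_j|_*\to\infty$ in probability for every $j\le p$.*

**Proof.** See Appendix B. ∎

**Theorem 5.** *Under Assumptions 1–3, for each fixed $k\ge q+2$, the quantities*
$$|\hat\xi_k-\hat\xi_{q+1}|_*,\qquad |\hat\eta_k-\hat\eta_{q+1}|_*,\qquad \sqrt{MN}\,(\hat A_k,\hat B_k)$$
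*tend to zero in probability.*

**Proof.** See Appendix B. ∎

At step $q+1$, each search finds a noise peak that rises by order $\sqrt{M\log M}$ above the mean level. The regression then removes only a bounded amount of energy, so the same peak wins again.

## 5. Estimation of the Number of Components

### 5.1 Two stopping rules

The first rule stops as soon as two consecutive estimates lie within one cell of each other, and discards both:
$$\hat q=\min\{k\ge0:\ |\hat\xi_{k+2}-\hat\xi_{k+1}|_*\le1\}.$$
The second rule uses the fitted amplitudes. Put
$$\hat\sigma_k^2=\frac{\|Y_k\|^2}{MN},\qquad \Lambda_k=\frac{MN(\hat A_k^2+\hat B_k^2)}{2\hat\sigma_k^2},\qquad \tilde q(z)=\min\{k\ge0:\Lambda_{k+1}\le z\}.$$

**Theorem 6.** *Let Assumptions 1–3 hold.*

*(a) $\mathbb P(\hat q=q)\to1$.*

*(b) $\Lambda_{q+1}\xrightarrow{d}\chi^2_2$. For fixed $z>0$,*
$$\mathbb P(\tilde q(z)=q)\to1-e^{-z/2},\qquad \mathbb P(\tilde q(z)=q+1)\to e^{-z/2}.$$

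*(c) If $z_M\to\infty$, however slowly, and $z_M=O(\sqrt M)$, then $\mathbb P(\tilde q(z_M)=q)\to1$.*

**Proof.** See Appendix B. ∎

For example, the Akaike-type threshold $z=12$, twice the number of parameters in a component, has limiting error probability $e^{-6}\approx0.0025$.

### 5.2 Comparison with least squares

Parts (b) and (c) fail for least squares. Take $p=0$ and standard Gaussian errors. Fix the frequency rates and let the frequencies run over the Fourier frequencies in $[0,\pi]$. This gives at least $MN/4$ orthonormal complex chirps $w$.

If $X'$ is an independent copy of $X$, the variables $\langle X,\operatorname{Re}w\rangle+\langle X',\operatorname{Im}w\rangle$ are independent standard normals. Their maximum is at most $D+D'$, where $D=\max_w|\langle X,w\rangle|$ and $D'$ is its analogue for $X'$. Hence $\mathbb P(D\le\frac12\sqrt{\log MN})^2\to0$.

The least squares fit lowers the residual sum of squares by at least $D^2$ and at most $MN(\hat A^2+\hat B^2)$. So for least squares, $MN(\hat A^2+\hat B^2)/2\ge\frac18\log MN$ with probability tending to one.

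## 6. Concluding Remarks

The row–column reduction was introduced to save computation. It also removes the selection effect from the fitted amplitude and makes the sequential algorithm reveal its own stopping point. The price is that components with energy below order $\sigma^2\sqrt{M\log M}$ are missed.

When $N/M\to1$ the two thresholds agree asymptotically, and the boundary between counted and missed components is sharp. For other shapes, Theorems 3–6 do not cover energies between $\tau_1$ and $\tau_2$, where only one search sees the component. We have also not treated equal energies among visible components, or correlated errors. All conclusions are limits in probability or in distribution. We report no simulations and make no claim about their accuracy on small arrays.

## Appendix A

This appendix studies the noise alone. Take $\sigma=1$ and $L=\log M$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. *Scaled* derivatives are taken with respect to $M\alpha,M^2\beta,M\gamma,M^2\delta$. Every statement about columns has a row version with the same proof.

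**Truncation.** Since the fourth moment is finite, w.h.p. no error exceeds $\sqrt M$ in modulus. The errors truncated at this level have mean $O(M^{-3/2})$ and variance $1+o(1)$. The algorithm is scale equivariant, so we may centre and rescale them, decreasing $\epsilon$ slightly.

We therefore assume that the entries of $X$ are i.i.d. with mean zero, variance one, bounded fourth moment and modulus at most $2\sqrt M$. In exchange, the data contain an extra constant matrix $\Delta_0$ with $\|\Delta_0\|=O(M^{-1/2})$.

**Notation.** Let $u(\xi)=M^{-1/2}(e^{i\phi_\xi(m)})_m$ and $v(\eta)=N^{-1/2}(e^{i\phi_\eta(n)})_n$. Let $\mathcal U(\xi)$ consist of the real and imaginary parts of the vectors $((m/M)^ju_m(\xi))_m$ for $j=0,1,2$. Let $\mathcal U$ be the union of these sets over $\xi\in\Theta\cup\{0\}$. Define $\mathcal V(\eta)$ and $\mathcal V$ similarly.

For a matrix $T$, let $h(T;\xi,\eta)$ be $\sqrt{MN/2}$ times its vector of regression coefficients at $(\xi,\eta)$. With $w=u(\xi)v(\eta)^\top$,
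$$h(T;\xi,\eta)=2^{-1/2}J^{-1}\big(\langle \operatorname{Re}w,T\rangle,\langle \operatorname{Im}w,T\rangle\big)^\top.$$
Here $J$ is the Gram matrix of $\operatorname{Re}w$ and $\operatorname{Im}w$. Its eigenvalues are $\frac12(1\pm|S_M(2\xi)S_N(2\eta)|)$.

Finally, let $\mathcal E$ be the set of $\xi\in\Theta$ with $\max(|S_M(2\xi)|,|S_M(4\xi)|)>1/4$. By Theorem P2 it is covered by $O(1)$ cells.

**Lemma 1.** *The following hold for large $M$, uniformly on $\Theta$.*

*(a) $P(\xi)$ and its scaled first derivatives are combinations, with bounded coefficients, of the matrices $aa'^\top$ with $a,a'\in\mathcal U(\xi)$. The coordinates of $h(T;\xi,\eta)$ and their scaled first derivatives are such combinations of the numbers $a^\top Tb$ with $a\in\mathcal U(\xi)$, $b\in\mathcal V(\eta)$. Also,*
$$\operatorname{tr}P(\xi)P(\xi')\le C\max_\pm|S_M(\xi\pm\xi')|^2.$$

*(b) If $\xi\notin\mathcal E$, then $\|P(\xi)-P(\xi')\|\ge c\min(1,|\xi-\xi'|_*)$.*

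**Proof.** Write $z_m=e^{i\phi_\xi(m)}$.

(a) For a suitable $\zeta$ of modulus one, the mean of $|z_m^2-\zeta|^2$ is $2-2|S_M(2\xi)|$. Taking second differences of the phase gives
$$|e^{4i\beta}-1|\le|z_{m-1}^2-\zeta|+2|z_m^2-\zeta|+|z_{m+1}^2-\zeta|.$$
The left side is bounded below on $\Theta$. Averaging over $m$ gives $|S_M(2\xi)|\le1-c$. So $J$ and the Gram matrix of $\operatorname{Re}u,\operatorname{Im}u$ have bounded inverses. All the claims now follow from the formulas for $P$ and $h$.

(b) Put $d=\|P(\xi)-P(\xi')\|$. We may assume that $d$ is below a small constant. Projecting $u(\xi')$ by $P(\xi)$ shows that $e^{i\phi_{\xi'}}$ is within $d$, in root mean square, of $xz+y\bar z$ for some bounded $x,y\in\mathbb C$. Hence
$$|xz+y\bar z|^2-1=(|x|^2+|y|^2-1)+x\bar yz^2+\bar xy\bar z^2$$
has root mean square $O(d)$. As $\xi\notin\mathcal E$, the normalised Gram matrix of $1,z^2,\bar z^2$ has eigenvalues at least $1/2$. Thus $|x|^2+|y|^2=1+O(d)$ and $|xy|=O(d)$, so one of $x,y$ is $O(d)$. For one of $\omega=\xi'\pm\xi$ we conclude that
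$$1-|S_M(\omega)|^2\le Cd^2.\tag{3}$$

By Theorem P2, $\omega=\omega^0+(t_1/M,t_2/M^2)$, where $t$ is bounded and $\omega^0$ lies in a fixed finite subset of $2\pi\mathbb Q^2$. If $g$ is the mean of the periodic sequence $e^{i\phi_{\omega^0}}$, then
$$S_M(\omega)=g\int_0^1e^{i(t_1s+t_2s^2)}ds+O(1/M).$$
For small $d$ and large $M$, (3) forces $|g|=1$ and $|t|$ small. Now $|g|=1$ means $\omega^0_2\in\pi\mathbb Z$ and $\omega_1^0+\omega_2^0\in2\pi\mathbb Z$. By the shape of $\Theta$, this requires $\omega=\xi'-\xi$ and $\omega^0=0$. For small $t$ we then have
$$1-|S_M(\omega)|^2=\frac1{2M^2}\sum_{m,m'}|e^{i\phi_\omega(m)}-e^{i\phi_\omega(m')}|^2\ge c|t|^2.$$
Together with (3), this proves (b). ∎

**Lemma 2.** *For each $K$ there is a $C$ such that the following hold with probability at least $1-M^{-K}$, for all $a,a'\in\mathcal U$, $b\in\mathcal V$, $\xi\in\Theta$ and all columns $X_n$:*
$$|a^\top X_n|+|a^\top Xb|+\Big|\sum_{m,n}P_{mm}(\xi)(X_{mn}^2-1)\Big|\le CL,$$
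$$\|X\|\le CM,\qquad |a^\top(XX^\top-NI)a'|\le C\sqrt{ML}.$$

**Proof.** First fix the parameters. By Lemma 1(a), $P_{mm}\le C/M$. Each sum in the first line therefore has bounded terms and bounded total variance, and Bernstein's inequality applies. It also gives the bound on $\|X\|^2$, whose terms are at most $4M$.

The last expression is a centred sum of the independent products $(a^\top X_n)(a'^\top X_n)$. These have bounded variance and modulus at most $4M^2$. By the first bound, truncating them at $CL^2$ has an effect only with probability $O(M^{-K'})$, where $K'$ is as large as we wish. The change in their means is negligible. Bernstein's inequality now gives $C(\sqrt{ML}+L^3)$.

All these expressions have parameter derivatives of size $O(M^{10})$. A union bound over a net of spacing $M^{-20}$ makes the bounds uniform. ∎

Let $P^\circ,Q^\circ$ denote $P,Q$ with their diagonals set to zero, and define
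$$F(\xi)=\frac{\operatorname{tr}X^\top P^\circ(\xi)X}{2\sqrt N},\qquad G(\eta)=\frac{\operatorname{tr}XQ^\circ(\eta)X^\top}{2\sqrt M},\qquad H(\xi,\eta)=h(X;\xi,\eta).$$
By Lemma 2, w.h.p. and uniformly in $\xi$,
$$\|P(\xi)X\|^2=2N+2\sqrt N\,F(\xi)+O(L).\tag{4}$$

Fix a grid in $\Theta$ with $|\cdot|_*$-mesh $1/M$ and $O(M^5)$ points. By Lemmas 1 and 2 and (4), rounding to the grid changes $F,G,H$ by $O(L/\sqrt M)$ w.h.p.

Let $Z_1,Z_2,Z_3$ be independent matrices of i.i.d. standard normals, and put
$$\tilde F(\xi)=\langle P(\xi),Z_1\rangle/\sqrt2,\qquad \tilde G(\eta)=\langle Q(\eta),Z_2\rangle/\sqrt2,\qquad \tilde H(\xi,\eta)=h(Z_3;\xi,\eta).$$
These three fields are independent. Let $V$ list all grid values of $F$, $G$ and the coordinates of $H$, and let $\tilde V$ be its Gaussian counterpart.

The next lemma is a variant of the Gaussian approximations for homogeneous sums of Nourdin, Peccati and Reinert [13] and Koike [9]. We give a direct proof suited to our moment assumption.

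**Lemma 3.** *Let $\Psi$ be a smooth Lipschitz function with $\sum|\partial_{jk}\Psi|\le B$ and $\sum|\partial_{jkl}\Psi|\le B$ everywhere. Then*
$$|\mathbb E\Psi(V)-\mathbb E\Psi(\tilde V)|\le CBL/\sqrt M.$$

**Proof.** Each $V_j$ is homogeneous of degree $d_j\in\{1,2\}$ and affine in each entry $X_e$. So $V_j=d_j^{-1}\sum_eX_e\partial_eV_j$, and $\partial_eV_j$ does not involve $X_e$. Put $\Gamma_{jk}=d_j^{-1}\langle\nabla V_j,\nabla V_k\rangle$ and $\Sigma=\operatorname{Cov}\tilde V$.

On the event of Lemma 2, every $|\partial_eV_j|$ is at most $CL/M$. The gradients of $F$ and $G$ equal $PX/\sqrt N$ and $XQ/\sqrt M$, up to errors of norm $O(M^{-1/2})$. If $W$ is the gradient of a coordinate of $H$ and $P'=P(\xi')$, then Lemmas 1(a) and 2 give
$$\frac{\langle PX,P'X\rangle}{N}=\operatorname{tr}PP'+O\big(\sqrt{L/M}\big),\qquad \langle PX,XQ\rangle=\|PXQ\|^2=O(L^2),\qquad \langle PX,W\rangle=O(L).$$
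For two coordinates of $H$, $\Gamma_{jk}=\Sigma_{jk}$ exactly. Off the event of Lemma 2, all quantities are bounded by a fixed power of $M$. Taking $K$ large, we obtain
$$\mathbb E\max_{j,k}|\Gamma_{jk}-\Sigma_{jk}|\le CL/\sqrt M,\qquad \sum_e\mathbb E\max_j|\partial_eV_j|^3\le CL^3/M.\tag{5}$$

Take $\tilde V$ independent of $X$ and let $V^s=\sqrt s\,V+\sqrt{1-s}\,\tilde V$. Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb E\Psi(V^s)=\frac1{2\sqrt s}\sum_e\mathbb E[X_eg_e(X_e)]-\frac12\sum_{j,k}\Sigma_{jk}\mathbb E\,\partial_{jk}\Psi(V^s),$$
where $g_e=\sum_jd_j^{-1}\partial_eV_j\,\partial_j\Psi(V^s)$ is viewed as a function of $X_e$.

Condition on the other entries. By Taylor's formula at zero,
$$|\mathbb E[X_eg_e(X_e)]-\mathbb Eg_e'(X_e)|\le C\sup|g_e''|\le CsB\max_j|\partial_eV_j|^3.$$
Also $\sum_eg_e'=\sqrt s\sum_{j,k}\Gamma_{jk}\partial_{jk}\Psi(V^s)$. Now apply (5) and integrate over $s$. ∎

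We apply Lemma 3 through the smooth maximum, as in [3, 12]. Suppose there are polynomially many functions $g_j$, each depending on boundedly many coordinates and having uniformly bounded derivatives of orders one to three. Then
$$L^{-7}\log\sum_j\exp(L^7g_j)=\max_jg_j+O(L^{-6}),\tag{6}$$
and the left side satisfies the hypothesis of Lemma 3 with $B=O(L^{14})$.

**Lemma 4.** *We have $\max_\Theta F=\sqrt{6L}+o_p(\sqrt L)$. On any nonrandom set covered by $O(M^\nu)$ cells, where $\nu\ge0$, we have $\sup|F|\le\sqrt{2\nu L}+o_p(\sqrt L)$. The same statements hold for $\tilde F$ on the grid.*

**Proof.** The field $\tilde F$ has unit variance, and its increments have standard deviation at most $C|\xi-\xi'|_*$. Comparison with a linear Gaussian field, by Sudakov–Fernique, bounds its expected maximum over a cell by a constant. Concentration and a union bound give the upper bounds, with $\nu=3$ for the whole of $\Theta$.

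For the lower bound, fix $\epsilon'>0$. By Theorem P2 we can greedily choose $c_{\epsilon'}M^3$ grid points such that $|S_M(\xi\pm\xi')|<\epsilon'$ for each pair. By Lemma 1(a), the covariances of $\tilde F$ between them are at most $C\epsilon'^2$. Comparison with independent normals gives
$$\mathbb E\max\tilde F\ge\big(\sqrt{1-C\epsilon'^2}-o(1)\big)\sqrt{6L}.$$
Concentration completes the Gaussian case.

To pass to $F$, apply Lemma 3 to a smooth step function of the smooth maximum (6), with $g_j$ the relevant grid values of $F$ or of $-F$. ∎

Call a random point $\hat\xi\in\Theta$ a *near-maximiser* of $F$ if $F(\hat\xi)\ge\max F-M^{-1/5}$ w.h.p. It may depend on $X$ in any way.

**Lemma 5.** *(a) Any two near-maximisers of $F$ are w.h.p. within $|\cdot|_*$-distance $2L^{-2}$.*

*(b) If $\hat\xi$ and $\hat\eta$ are near-maximisers of $F$ and $G$, then $H(\hat\xi,\hat\eta)\xrightarrow{d}\mathcal N_2(0,I)$.*

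**Proof.** Put $t=L^{-5}$. Let $\mathcal T$ be the set of grid points where $\tilde F$ is within $t$ of its grid maximum. Define $\mathcal T'$ in the same way for $\tilde G$.

*The Gaussian peak is isolated.* We claim that $\mathcal T$ has $|\cdot|_*$-diameter at most $L^{-2}$ w.h.p. By Lemma 4, $\mathcal T$ misses $\mathcal E$ w.h.p. By Lemma 1(b), it is enough to exclude two points of $\mathcal T$ with $\|P(\xi)-P(\xi')\|/\sqrt2\ge r$, where $r=cL^{-2}$.

Let $\tilde F'$ be an independent copy of $\tilde F$. Put $s=2\sqrt{2\pi}\,t/r$ and
$$D=\mathbb E\big[\max(\tilde F+s\tilde F')\mid\tilde F\big]-\max\tilde F.$$
Jensen's inequality gives $D\ge0$, and
$$\mathbb ED=(\sqrt{1+s^2}-1)\,\mathbb E\max\tilde F\le Cs^2\sqrt L.$$
If two such points exist, restricting the maximum to them gives $D\ge-t+sr/\sqrt{2\pi}=t$. By Markov's inequality, this has probability at most $Ct\sqrt L/r^2=O(L^{-1/2})$. The claim follows, and it also holds for $\mathcal T'$.

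*Transfer to the actual noise.* Let $j$ range over pairs of grid points. We use one of two choices:

- for (a), $U_j=F(\xi)+F(\xi')$ and $f_j=\mathbf 1\{|\xi-\xi'|_*>L^{-2}\}$;
- for (b), $U_j=F(\xi)+G(\eta)$ and $f_j=f(H(\xi,\eta))$, where $f:\mathbb R^2\to[0,1]$ is smooth with bounded derivatives.

Put $\Phi(x)=\max_j(U_j+xf_j)$, and let $\hat\jmath$ be the given pair of near-maximisers rounded to the grid. We always have $\Phi(t)\ge\Phi(0)$, and w.h.p.
$$tf_{\hat\jmath}\le\Phi(t)-\Phi(0)+3M^{-1/5}.$$
Hence $\mathbb Ef_{\hat\jmath}\le t^{-1}\mathbb E[\Phi(t)-\Phi(0)]+o(1)$.

By (6) and Lemma 3, replacing $V$ by $\tilde V$ changes $\mathbb E\Phi(0)$ and $\mathbb E\Phi(t)$ by $O(L^{-6}+L^{15}/\sqrt M)=o(t)$. In the Gaussian model, let $j^*$ maximise $\tilde U_j+t\tilde f_j$. Then $\tilde\Phi(t)-\tilde\Phi(0)\le t\tilde f_{j^*}$, so
$$\mathbb Ef_{\hat\jmath}\le\mathbb E\tilde f_{j^*}+o(1).\tag{7}$$
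Moreover $\tilde U_{j^*}\ge\max_j\tilde U_j-t$.

In case (a), this last inequality gives $j^*\in\mathcal T\times\mathcal T$. So $\tilde f_{j^*}=0$ w.h.p., and (7) proves (a).

In case (b), $j^*\in\mathcal T\times\mathcal T'$. So w.h.p. it is within $L^{-2}$ of the pair $(\tilde\xi,\tilde\eta)$ of grid maximisers of $\tilde F$ and $\tilde G$. Gaussian tails and the net of Lemma 2 give $\sup|a^\top Z_3b|=O_p(L)$. By Lemma 1(a), $\tilde H$ has scaled Lipschitz constant $O_p(L)$. Therefore
$$\tilde f_{j^*}=f(\tilde H(\tilde\xi,\tilde\eta))+o_p(1).$$

The pair $(\tilde\xi,\tilde\eta)$ is independent of $Z_3$. Given this pair, $\tilde H(\tilde\xi,\tilde\eta)$ is centred normal with covariance $(2J)^{-1}$. Theorem P2 and Lemma 4 give $S_M(2\tilde\xi)\to0$ in probability, so $2J\to I$.

Thus (7) gives $\limsup\mathbb Ef(H(\hat\xi,\hat\eta))\le\mathbb Ef(Z)$ for $Z\sim\mathcal N_2(0,I)$. Applying this also to $1-f$ proves (b). ∎

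## Appendix B

Put $R=(ML)^{1/4}$, so that $\tau_1=2\sqrt N\sqrt{6L}$ has order $R^2$. Write $u_j=u(\xi_j)$, $v_j=v(\eta_j)$ and $P_j=P(\xi_j)$. The $j$th component of (1) is
$$\mu_j=\operatorname{Re}(c_ju_jv_j^\top),\qquad c_j=\sqrt{MN}(A_j-iB_j),\qquad |c_j|^2=2E_j=O(M^2).$$

A matrix has *mass* at most $r$ if it is a sum or integral of matrices $ab^\top$, with $a\in\mathcal U$ and $b\in\mathcal V$, whose coefficients have total modulus at most $r$. A vector of $\mathcal U(\xi)$ is *local* if $\xi=0$ or $|\xi-\xi_j|_*\le1$ for some $j$, and likewise for $\mathcal V$. We speak of *local mass* when only local vectors are used.

**Overlaps between components.** Let $x$ be one of the numbers in Assumption 2. Dirichlet's theorem gives a reduced fraction $r/s$ with $s\le M$ and $|x/2\pi-r/s|\le1/(sM)$. The assumption forces $s\ge cM^{5/6}$. By Theorem P1, the corresponding exponential sums of length at most $M$ are $O(M^{3/5})$.

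For $|\xi-\xi_k|_*\le1$, the weights $(m/M)^l e^{\pm i\phi_{\xi-\xi_k}(m)}$, $l=0,1,2$, have bounded variation. Partial summation therefore gives
$$|a^\top u_j|\le CM^{-2/5}\qquad\big(j\ne k,\ a\in\mathcal U(\xi),\ |\xi-\xi_k|_*\le1\big).\tag{8}$$
Since $\beta_k/\pi$ is irrational, $S_M(2\xi_k)$ and $S_M(4\xi_k)$ tend to zero. In particular, $\xi_k\notin\mathcal E$ for large $M$.

**Overlaps with other chirps.** Let $\mathcal B$ be the set of $\xi\in\Theta$ such that
$$|(\beta-\beta')/2\pi-r/s|\le1/(sM)$$
for some $\beta'\in\{0,\pm\beta_1,\dots,\pm\beta_p\}$ and some integers $r$ and $1\le s\le\sqrt M$. Each $s$ contributes $O(M^2)$ cells, so $\mathcal B$ is covered by $O(M^{5/2})$ cells.

Outside $\mathcal B$, the denominators given by Dirichlet's theorem exceed $\sqrt M$. The same argument as above then gives
$$|a^\top a'|\le CM^{-1/5}\qquad\big(\xi\in\Theta\setminus\mathcal B,\ a\in\mathcal U(\xi),\ a'\text{ local}\big).\tag{9}$$
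Taking $s=1$ shows that $|\xi-\xi_j|_*\ge M$ for $\xi\notin\mathcal B$.

**The criterion at one step.** Consider a matrix
$$T=S+X+\Delta+\Delta',\qquad S=\sum_{j\in \mathcal I}\mu_j.\tag{10}$$
Here $\mathcal I$ is a fixed index set, $\Delta$ has local mass $o_p(R)$, and $\Delta'$ has mass $O_p(1)$. The matrices $\Delta,\Delta'$ may depend on $X$, and the representation need only hold w.h.p. Let $E=\max_{j\in\mathcal I}E_j$, with $E=0$ if $\mathcal I$ is empty, and let $\lambda=\max(\sqrt E,R)$.

By Lemma 2, uniformly in $a,a'\in\mathcal U$,
$$a^\top(TT^\top-SS^\top-XX^\top)a'=o_p(\lambda R).\tag{11}$$
Expanding $SS^\top$ and using the overlap bounds gives
$$SS^\top=\sum_{j\in\mathcal I}\tfrac12E_jP_j+o(E),\qquad P_jP_k\to0\quad(j\ne k).\tag{12}$$
Put $x_j(\xi)=\frac12\operatorname{tr}P(\xi)P_j\ge0$. By (12), $\sum_jx_j\le1+o(1)$. Combining (4), (11) and (12), uniformly on $\Theta$,
$$\|P(\xi)T\|^2-2N=2\sqrt N\,F(\xi)+\sum_{j\in\mathcal I}E_jx_j(\xi)+o_p(\lambda^2).\tag{13}$$

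Fix $\epsilon_1=\min(\epsilon/3,1/20)$ and let $\mathcal C=\{\xi\in\Theta:\sum_jx_j(\xi)>\epsilon_1\}$. By Lemma 1(a) and Theorem P2, $\mathcal C$ is covered by $O(1)$ cells. In the next two lemmas, $\hat\xi$ maximises $\|P(\xi)T\|^2$.

**Lemma 6.** *Suppose that $k\in\mathcal I$, $E_k\ge(1+\epsilon)\tau_1$, and $E_j\le(1-\epsilon)E_k$ for the other $j\in\mathcal I$. Then $\sqrt{E_k}\,|\hat\xi-\xi_k|_*=o_p(R)$. In particular, $|\hat\xi-\xi_k|_*=o_p(1)$.*

**Proof.** Here $E=E_k$, and $\lambda^2$ has order $E$. By Lemma 4, the expression (13) equals $E+o_p(E)$ at $\xi_k$. Outside $\mathcal C$ it is at most $\tau_1+\epsilon_1E+o_p(E)$, which is smaller. So $\hat\xi\in\mathcal C$ w.h.p.

On $\mathcal C$ the noise term in (13) is $o_p(E)$. Hence $\sum_jE_jx_j(\hat\xi)\ge E-o_p(E)$, and the separation of the energies gives $x_k(\hat\xi)\to1$. Since $\|P(\hat\xi)-P_k\|^2=4(1-x_k(\hat\xi))$, Lemma 1(b) shows that $d=|\hat\xi-\xi_k|_*$ is $o_p(1)$.

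To obtain the rate, write
$$\|P(\xi)T\|^2-2N=\|P(\xi)\mu_k\|^2+g(\xi),\qquad g(\xi)=\operatorname{tr}P(\xi)(TT^\top-\mu_k\mu_k^\top-NI).$$
Because $P_k\mu_k=\mu_k$, (12) applied to one component gives $\mu_k\mu_k^\top\succeq cEP_k$. Therefore, w.h.p.,
$$\|P_k\mu_k\|^2-\|P(\hat\xi)\mu_k\|^2\ge cE\operatorname{tr}(I-P(\hat\xi))P_k\ge c'Ed^2.$$

For $\xi$ in the cell around $\xi_k$ and $a,a'\in\mathcal U(\xi)$, every term of $a^\top(SS^\top-\mu_k\mu_k^\top)a'$ contains two overlaps bounded by (8) or its row version. This quantity is thus $O(EM^{-4/5})=o(\sqrt E\,R)$. With (11) and Lemmas 1(a) and 2, the scaled gradient of $g$ on that cell is at most $o_p(\sqrt E\,R)+CR^2$.

Since $\hat\xi$ is a maximiser,
$$c'Ed^2\le d\,\big(o_p(\sqrt E\,R)+CR^2\big).$$
For $y=\sqrt E\,d/R$ this reads $c'y^2\le y\,o_p(1)+Cd$. Hence $y=o_p(1)$. ∎

**Lemma 7.** *If $E\le(1-\epsilon)\tau_1$, then $\hat\xi\notin\mathcal B$ w.h.p., and $\hat\xi$ is a near-maximiser of $F$.*

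**Proof.** By Lemma 4, up to errors $o_p(\tau_1)$, the expression (13) has the following sizes:

- its maximum over $\Theta$ is at least $\tau_1$;
- on $\mathcal C$ it is at most $(1-\epsilon)\tau_1$;
- on $\mathcal B\setminus\mathcal C$ it is at most $(\sqrt{5/6}+\epsilon_1)\tau_1<0.97\,\tau_1$.

So $\hat\xi\notin\mathcal B$ w.h.p. By Lemma 4, the maximiser of $F$ is also outside $\mathcal B$ w.h.p. Uniformly outside $\mathcal B$, Lemma 2 and (9) give
$$\|PT\|^2-\|PX\|^2=2\langle PX,T-X\rangle+\|P(T-X)\|^2=O_p(RL)+O_p(R^2M^{-2/5}+1).$$
By (4), $F(\hat\xi)\ge\max F-O_p(RL/\sqrt M)$, and $RL/\sqrt M=o(M^{-1/5})$. ∎

**Proof of Theorem 1:** Apply Lemmas 6 and 7 to $T=\mu_1+X+\Delta_0$. For (b), recall that $|\xi-\xi_1|_*\ge M$ outside $\mathcal B$. ∎

**Proof of Theorem 3:** We show by induction that, for $0\le k\le q$,
$$Y_k=\sum_{j>k}\mu_j+X+\Delta_k,\qquad \Delta_k\text{ of local mass }o_p(R).\tag{14}$$
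This holds for $k=0$. Assume it for $k-1$. Lemma 6 and its row version give the claims about $\hat\xi_k$ and $\hat\eta_k$.

Put $\mu'=\operatorname{Re}(c_ku(\hat\xi_k)v(\hat\eta_k)^\top)$. Integrate its derivative along the segment from the true parameters to the estimates. The rate in Lemma 6 then shows that $\mu_k-\mu'$ has local mass $o_p(R)$. Let
$$T'=Y_{k-1}-\mu'=\sum_{j>k}\mu_j+X+\Delta_{k-1}+(\mu_k-\mu').$$
By (8) and Lemmas 1(a) and 2,
$$|h(T';\hat\xi_k,\hat\eta_k)|\le C\sqrt{E_k}\,M^{-4/5}+CL+o_p(R)=o_p(R).$$

The matrix $\mu'$ lies in the regression space of step $k$. Hence $Y_k$ equals $T'$ minus the fit to $T'$, and that fit has local mass $o_p(R)$. This proves (14). For the same reason,
$$h(T';\hat\xi_k,\hat\eta_k)=\sqrt{MN/2}\,(\hat A_k-A_k,\hat B_k-B_k)^\top.$$
Since $R=O(\sqrt{E_k})$, the claim about the amplitudes follows. ∎

**Proof of Theorem 4:** By (14), $Y_q$ has the form (10) with $\mathcal I=\{q+1,\dots,p\}$. By Lemma 7, $\hat\xi_{q+1}$ and $\hat\eta_{q+1}$ are near-maximisers of $F$ and $G$. They lie w.h.p. outside $\mathcal B$ and its row analogue, which proves the second claim.

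The matrix $Y_q-X$ has local mass $O_p(R)$. Applying (9) on both sides gives
$$h(Y_q-X;\xi,\eta)=O_p(RM^{-2/5})=o_p(1),\tag{15}$$
uniformly for $\xi$ and $\eta$ outside those two sets. Consequently,
$$\sqrt{MN/2}\,(\hat A_{q+1},\hat B_{q+1})^\top=H(\hat\xi_{q+1},\hat\eta_{q+1})+o_p(1).$$
Lemma 5(b) completes the proof. ∎

**Proof of Theorem 5:** We use induction on $k\ge q+2$. By Theorem 4 and the earlier steps of the induction, $\Delta'=Y_{k-1}-Y_q$ has mass $O_p(1)$. Lemma 7 therefore applies at every step from $q+1$ to $k$. By Lemma 5(a), the frequency estimates from these steps are w.h.p. within $2L^{-2}$ of one another. This proves the first two claims.

The normal equations of step $k-1$ give $h(Y_{k-1};\hat\xi_{k-1},\hat\eta_{k-1})=0$. Hence
$$\sqrt{MN/2}\,(\hat A_k,\hat B_k)^\top=h(Y_{k-1};\hat\xi_k,\hat\eta_k)-h(Y_{k-1};\hat\xi_{k-1},\hat\eta_{k-1}).$$
Split $Y_{k-1}=(X+\Delta')+(Y_q-X)$. By Lemmas 1(a) and 2, $h(X+\Delta';\cdot)$ has scaled Lipschitz constant $O_p(L)$, so the first part contributes $O_p(L^{-1})$. The second part contributes $o_p(1)$ by (15). ∎

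**Proof of Theorem 6:** (a) If $k+2\le q$, then $|\hat\xi_{k+2}-\hat\xi_{k+1}|_*\to\infty$ in probability by Theorem 3, because the true frequency rates are distinct. If $k+1=q$, the same follows from Theorems 3 and 4. For $k=q$, the distance tends to zero by Theorem 5.

(b) and (c). We have $\hat\sigma_k^2\le\|Y\|^2/(MN)\le C$ w.h.p. So Theorem 3 gives $\Lambda_k\ge c\sqrt{ML}$ w.h.p. for $k\le q$. For $k=q+1$ and $k=q+2$, we have $\|Y_k-X\|=O_p(R)$, and hence $\hat\sigma_k^2\to\sigma^2$ in probability. Theorems 4 and 5 now give $\Lambda_{q+1}\xrightarrow{d}\chi_2^2$ and $\Lambda_{q+2}\to0$ in probability. Both parts follow, since $\mathbb P(\chi^2_2>z)=e^{-z/2}$. ∎
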